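# Closeness determines distance when the sample size exceeds the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimension, cluster information is thought to lie in the values of the interpoint distances rather than in their order. We find the sample size at which this distinction disappears. Take $N$ points from a mixture of spherical normal clusters in $\mathbb R^p$, with unequal means and variances. If $N\le p+1$, the order does not determine the values. We prove that if $N\ge(1+\varepsilon)p$ for any fixed $\varepsilon>0$, then with probability tending to one every configuration in $\mathbb R^p$ with the same order of distances is asymptotically similar to the sample. The order then determines the relative variances and separations of the clusters, the fluctuations of the individual distances, and the exact dimension.

## 1 Introduction

In high-dimension, low-sample size (HDLSS) data, the nearest neighbor of a point often belongs to another cluster. This follows from the geometric representation of Hall et al. (2005). Terada (2013) concluded that one should cluster by the *values* of the distances instead of by *closeness*, and proved that doing so is consistent. Sarkar and Ghosh (2016) developed a related approach. We ask how much more the values contain than closeness does.

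By closeness we mean the rank order of all pairwise distances. This is all that single linkage, complete linkage and nearest-neighbor methods use. Whether it determines the configuration is also the basic question of nonmetric multidimensional scaling (Kruskal, 1964; Shepard, 1966).

Positive answers were given by Kleindessner and von Luxburg (2014), Terada and von Luxburg (2014), Arias-Castro (2017) and Ellenberg and Jain (2019). They fix the dimension and let the sample fill a domain, which takes exponentially many points in $p$. Jain et al. (2016) allow a growing dimension, but they recover distances from noisy comparisons whose probabilities depend on the values in a known way.

We show that the threshold is $N/p=1$. The values carry extra geometric information throughout the HDLSS regime, and asymptotically none once the sample size exceeds the dimension by a fixed proportion. Nothing is assumed about the competing configuration or about the monotone transformation that relates the two sets of distances.

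The work of Cheng and Singer (2013) suggests this threshold. For a fixed kernel, the nonlinear part adds a semicircular component to the spectrum of a random kernel matrix, which should destroy any rank deficiency. Here, however, the kernel is arbitrary and may be chosen after seeing the data. Moreover, the separations between clusters are finite-rank effects, which a limiting spectrum does not detect. Our main tool is instead an anti-concentration inequality for arbitrary functions of $N>p$ linear forms in $p$ variables.

Section 2 gives the model and the obstacles to recovery. Section 3 states and proves the theorem, and Section 4 describes what remains open.

## 2 Preliminaries and difficulty of recovering distances from closeness

Fix an integer $K\ge1$ and a constant $C_0\ge1$. The sample $X_1,\dots,X_N$ consists of $K$ clusters of sizes $n_1,\dots,n_K$. All other parameters may depend on $p$, subject to the following conditions.

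**(a)** The points are independent, and those in cluster $k$ have law $N_p(\mu_k,\sigma_k^2I_p)$.

**(b)** $n_k\ge N/C_0$, $\;C_0^{-1}\le\sigma_k\le C_0$, and $\|\mu_k-\mu_l\|^2\le C_0p$.

The clusters may overlap or be far apart. A squared distance between clusters $k$ and $l$ is close to $\|\mu_k-\mu_l\|^2+p(\sigma_k^2+\sigma_l^2)$, with fluctuations of order $\sqrt p$.

We call $Y_1,\dots,Y_N\in\mathbb R^p$ an *ordinal copy* of the sample if, for all $i\ne j$ and $i'\ne j'$,
$$\|X_i-X_j\|<\|X_{i'}-X_{j'}\|\ \Longrightarrow\ \|Y_i-Y_j\|<\|Y_{i'}-Y_{j'}\|.$$
Almost surely the sample distances are distinct. Every ordinal copy then satisfies $\|Y_i-Y_j\|^2=f(\|X_i-X_j\|^2)$ for $i\ne j$, with some nondecreasing $f:\mathbb R\to\mathbb R$.

**Example 1.** Let $N\le p+1$ and let $\varphi$ be any strictly increasing function. For small $a>0$, the numbers $1+a\varphi(\|X_i-X_j\|^2)$ are the squared distances of an ordinal copy, because the edge lengths of a regular simplex can be perturbed freely. This is classical; see Bilu and Linial (2005). As $a\to0$, the separations, the differences in variance and the fluctuations all vanish relative to the size of the copy.

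**Example 2.** A large sample need not help. Two well separated clusters on a line can be pulled arbitrarily far apart without changing any comparison (Ellenberg and Jain, 2019, Example 2).

We use two known results. The first is in Davidson and Szarek (2001). The second consists of the geometric Brascamp–Lieb inequalities; see Ball (1989), Carlen et al. (2004) and, for this form, Barthe et al. (2011).

**Proposition 1.**

i) *For $m\ge n$, the singular values of an $m\times n$ standard normal matrix lie in $[\sqrt m-\sqrt n-t,\ \sqrt m+\sqrt n+t]$ with probability at least $1-2e^{-t^2/2}$.*

ii) *Let $\Pi_j$ be orthogonal projections and $c_j\ge0$, with $\sum_jc_j\Pi_j\preceq I$. Let $g_j(x)\ge0$ depend only on $\Pi_jx$. If $Z$ is standard normal, then*
$$\mathbb E\prod_jg_j(Z)^{c_j}\le\prod_j\{\mathbb Eg_j(Z)\}^{c_j}.$$
*If $Z$ is uniform on the unit sphere, the same holds with exponents $c_j/2$.*

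For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Positive constants $c,C$ do not depend on $p$. "With high probability" means with probability tending to one as $p\to\infty$.

## 3 Recovery of the values from closeness

### 3.1 Main result and main idea

**Theorem 1.** *Assume (a) and (b). Fix $\varepsilon,\eta>0$ and let $N\ge(1+\varepsilon)p$. With high probability, every ordinal copy can be rescaled and moved rigidly so that the following hold.*

a) *$\|Y_i-X_i\|\le\eta\sqrt p$ for all but $\eta N$ indices $i$.*

b) *There are constants $|\alpha_{kl}|\le\eta p$ such that, for all but $\eta N^2$ pairs $i,j$,*
$$\bigl|\,\|Y_i-Y_j\|^2-\|X_i-X_j\|^2-\alpha_{kl}\bigr|\le\eta\sqrt p,$$
*where $k,l$ are the clusters of $i,j$.*

c) *The $Y_i$ affinely span $\mathbb R^p$. In particular, there is no ordinal copy in $\mathbb R^{p-1}$.*

By Example 1, part b) fails for small $\eta$ when $N\le p+1$ and $N\to\infty$. The threshold is therefore sharp. Part b) also shows that the ratios $\sigma_k/\sigma_1$ and $\|\mu_k-\mu_l\|^2/(p\sigma_1^2)$ can be read from any ordinal copy. In contrast to Example 2, this holds even when the within-cluster and between-cluster distances occupy disjoint ranges.

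The proof has three steps.

**Step 1.** More than $p$ points of $\mathbb R^p$ satisfy affine relations. These impose linear equations on the distance vector of every further point.

**Step 2.** Reflections of the further point isolate second differences of $f$ in these equations. This forces $f$ to be almost affine on the range of distances between each pair of clusters.

**Step 3.** The error is small in operator norm. Linear algebra then identifies the slopes and the separations.

### 3.2 Theoretical properties

#### 3.2.1 A regular subsample

Decrease $\varepsilon$ so that $\varepsilon\le1/(10C_0)$. Divide all $X_i$ and $\mu_k$ by $\sqrt p$, and choose coordinates with $\mu_k\in\mathbb R^K\times\{0\}$ and $\|\mu_k\|\le C$. Write
$$X_i=(\xi_i,\ r_i\theta_i),\qquad \xi_i\in\mathbb R^K,\quad r_i>0.$$
The $\theta_i$ are independent and uniform on the unit sphere of $\mathbb R^d$, where $d=p-K$. They are independent of all the $(\xi_i,r_i)$.

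Put $\Lambda=(\log p)^{1/4}$. A point in cluster $k$ is *typical* if $\|\xi_i-\mu_k\|$ and $|r_i^2-\sigma_k^2|$ are at most $\Lambda/\sqrt p$. This has probability $1-o(1)$.

Let $S_k$ consist of the typical points among the first $\lceil(1+\varepsilon)pn_k/N\rceil$ points of cluster $k$. Split $S_k=A_k\cup B_k$ with $|B_k|=\lfloor\varepsilon p/(2K)\rfloor$. Let $S,A,B$ be the unions over $k$. With high probability,
$$|S|=(1+\varepsilon+o(1))p,\quad |A|=(1+\varepsilon/2+o(1))p,\quad |A_l|\ge cp,\quad |A\setminus A_l|\le(1-c)p.$$
We condition on all $(\xi_i,r_i)$, except when applying the law of large numbers to them. Let $\Theta$ have rows $\theta_i$, $i\in S$, and let $\Theta_I$ be its submatrix with rows in $I$.

*Block* $(k,l)$ consists of the pairs $i\ne j$ in clusters $k,l$. Put $m_{kl}=\|\mu_k-\mu_l\|^2+\sigma_k^2+\sigma_l^2$ and
$$u_{ij}=\sqrt p\,(\|X_i-X_j\|^2-m_{kl})=e_{ij}+2r_ir_jw_{ij},\qquad w_{ij}=-\sqrt p\,\theta_i\cdot\theta_j. \tag{1}$$
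Here $e_{ij}$ does not depend on the $\theta$'s, and $|e_{ij}|\le C\Lambda$ for typical points. The $w_{ij}$ of two different unordered pairs are independent.

Let $L$ be a large constant multiple of $\sqrt{\log p}$, and put $\pi_{kl}(u)=\exp\{-u^2/(8\sigma_k^2\sigma_l^2)\}$. On balls of radius $O(L)$, up to three orthonormal coordinates of $\sqrt p\,\theta_i$ have $1+o(1)$ times the standard normal density. Since $L\Lambda=o(\log p)$, the density of $u_{ij}$ on $[-L,L]$ is $p^{o(1)}\pi_{kl}$ for typical points.

**Lemma 1.** *With high probability the following hold within $S$.*

i) *$\|\Theta\|\le C$, and $\Theta_{A\setminus A_l}\Theta_{A\setminus A_l}^T\succeq cI$ for every $l$.*

ii) *All $|u_{ij}|\le L$, and the values of different unordered pairs differ by more than $p^{-5}$.*

iii) *For each $(i,j)$ in block $(k,l)$, all eight sign patterns of $(u_{ij'},u_{i'j'},u_{i'j})$ occur with $i'\in S_k$, $j'\in S_l$ and $i,j,i',j'$ distinct.*

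iv) *There is $\omega=p^{-o(1)}$ such that, in each block, for both signs and all $t\ge0$,*
$$\sum(\pm w_{ij})1\{\pm u_{ij}>t\}\ge\omega\sum1\{\pm u_{ij}>t\}.$$
*Also, $|\sum_{j\in S_l\setminus\{i\}}w_{ij}|\le p^{2/3}$ for all $i,l$.*

v) *Divide $[-L,L]$ into $\lceil p^{9/8}\rceil$ intervals of equal $\pi_{kl}$-mass. Each contains at most $p^{7/8+o(1)}$ values from block $(k,l)$.*

vi) *Let $S'\subset S$ omit at most $p^{31/32}$ points. Let $\hat X$ be the matrix with rows $X_i$ and $\Omega$ the vector with entries $\|X_i\|^2$, both indexed by $S'$ and centered within each cluster. Then all singular values of $[\hat X,\Omega]$ lie in $[c,C]$.*

*Proof.* i) Write $\theta_i=Z_i/\|Z_i\|$ with $Z_i$ standard normal. Then $\Theta=Z/\sqrt p+o(1)$ in operator norm, and Proposition 1 i) applies.

ii) Use a union bound. Two independent variables with bounded densities are within $p^{-5}$ of each other with probability $O(p^{-5})$.

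iii) Condition on $\theta_i,\theta_j$ and take $cp$ disjoint pairs $(i',j')$. With probability at least $e^{-C\Lambda^2}$, the vector $\theta_{j'}$ gives the first sign and has $|\theta_j\cdot\theta_{j'}|\le1/2$. Given this, $\theta_{i'}$ gives the other two signs with probability at least $e^{-C\Lambda^2}$. The trials are independent, so they all fail with probability at most $\exp(-p^{1-o(1)})$.

iv) By symmetry, take the plus sign. For $t\ge C\Lambda$, every contributing $w_{ij}$ is at least one. For smaller $t$, the left side has mean at least $cp^2e^{-C\Lambda^2}$, since $w_{ij}$ is symmetric. Split it into positive and negative terms. Both parts are monotone in $t$, have variance $O(p^2)$, and have means that are $O(p^2)$-Lipschitz in $t$. Chebyshev's inequality on a grid of mesh $p^{-1/4}$ gives a uniform error $O(p^{7/4})$, which suffices. The last assertion holds because, given $\theta_i$, the $w_{ij}$ are independent, centered and sub-Gaussian.

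v) Each value falls in a given interval with probability at most $p^{-9/8+o(1)}$. By conditional independence and a union bound, no index $i$ has $20$ values in one interval. Now expose the $\theta_i$ one at a time. The number of new values in a given interval has conditional mean at most $p^{-1/8+o(1)}$. After truncation at $20$, its conditional exponential moment is at most $\exp(p^{-1/8+o(1)})$. Multiply these bounds and apply Markov's inequality and a union bound.

vi) Over $S'\cap S_k$, the empirical covariance of $\sqrt p(\xi_i-\mu_k,r_i^2-\sigma_k^2)$ is $\operatorname{diag}(\sigma_k^2I_K,2\sigma_k^4)+o(1)$, uniformly in $S'$. Also,
$$\|X_i\|^2=\mathrm{const}_k+2\mu_k\cdot\xi_i+r_i^2+O(\Lambda^2/p).$$
Hence the $K+1$ columns coming from $\xi$ and $\Omega$ have singular values in $[c,C]$.

These columns and the cluster indicators span a space of dimension at most $2K+1$ that is independent of $Z$. Before centering, the other $d$ columns equal $\operatorname{diag}(\sigma)Z/\sqrt p+o(1)$. By Proposition 1 i), their least singular value modulo that space is at least $c$, except with probability $e^{-cp}$. There are $e^{o(p)}$ sets $S'$. The two lower bounds and i) give the claim. $\square$

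#### 3.2.2 Normalization of an ordinal copy

Let $Y$ be an ordinal copy, with function $f$. Let $s_k>0$ be the diameter of $\{Y_i:i\in S_k\}$. At this stage the $s_k$ may have very different sizes. For $i\in S_k$ and $j\in S_l$, including $i=j$, put
$$F_{ij}=\frac{\|Y_i-Y_j\|^2-f(m_{kl})}{s_ks_l},\qquad \kappa_k=\frac{f(m_{kk})}{s_k^2}.$$
Let $f_{kl}(u)$ be $\{f(m_{kl}+u/\sqrt p)-f(m_{kl})\}/(s_ks_l)$, truncated to $[-2,2]$.

**Lemma 2.** *On the event of Lemma 1, every ordinal copy satisfies $1/9\le\kappa_k\le1$, $|F_{ij}|\le2$ and $\|F\|_F\le p^{3/4+o(1)}$. In particular, $F_{ij}=f_{kl}(u_{ij})$ for $i\ne j$.*

*Proof.* By Lemma 1 iii), any two points of $S_k$ are joined by a path of three pairs with $u<0$, and some pair has $u>0$. This gives the bounds on $\kappa_k$. Choosing $u_{ij'},u_{i'j}<0<u_{i'j'}$ gives
$$F_{ij}\le F_{ij}-F_{ij'}-F_{i'j}+F_{i'j'}=-\frac{2(Y_i-Y_{i'})\cdot(Y_j-Y_{j'})}{s_ks_l}\le2.$$
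The opposite signs give $F_{ij}\ge-2$.

Fix a block. Each set $\{\pm F_{ij}>s\}$ with $s\ge0$ has the form $\{\pm u_{ij}>t\}$ with $t\ge0$. Integrating Lemma 1 iv) over $s$ gives
$$\sum F_{ij}w_{ij}\ge\omega\sum|F_{ij}|.$$
Let $W=(w_{ij})$ on $S_k\times S_l$, with $w_{ii}=0$. Then $\|W\|\le C\sqrt p$, and double centering changes its entries by $O(p^{-1/3})$.

The doubly centered block of $F$ is $-2$ times a matrix of inner products of vectors of norm at most one. Its nuclear norm is therefore $O(p)$. Pairing it with $W$ yields
$$(\omega-Cp^{-1/3})\sum|F_{ij}|\le Cp^{3/2}.$$
Since $|F_{ij}|\le2$, the Frobenius bound follows. $\square$

For $i\in S_k$, subtract from $Y_i$ the centroid of $\{Y_j:j\in A_k\}$ and divide by $s_k$. Call the result $y_i$, so that $\|y_i\|\le1$. Let $\mathsf Y_I$ have rows $y_i$, $i\in I$, and let $G=(y_i\cdot y_j)$.

Then $G=-\frac12RFR^T$, where $R$ subtracts from each row in $S_k$ the average of the rows in $A_k$. Since $\|R\|\le C$,
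$$\|G\|_F\le p^{3/4+o(1)}. \tag{2}$$

Let $H$ be the projection of $\mathbb R^A$ that centers within each cluster. Let $P$ be the orthogonal projection onto the *space of relations*
$$\{\lambda\in\mathbb R^A:\ H\lambda=\lambda,\ \mathsf Y_A^T\lambda=0\}.$$
Its rank is at least $|A|-K-p\ge cp$.

#### 3.2.3 An anti-concentration inequality

For a bounded Borel function $\phi$ and a given block, define
$$\Delta\phi(u;x,y)=\phi(u)-\phi(u+x)-\phi(u+y)+\phi(u+x+y),$$
$$\psi_\delta(\phi)=\int_{-L-1}^{L+1}\!\int_0^1\!\!\int_0^1\pi_{kl}(u)\,1\{|\Delta\phi(u;x,y)|\ge\delta\}\,dx\,dy\,du.$$

The next lemma eliminates unwanted functions by varying two groups of variables separately. That device is familiar from Gowers (2001) and from the decoupling of Costello et al. (2006).

**Lemma 3.** *With high probability, $(\theta_j)_{j\in A}$ has the following property. Let $i\in B_k$, and let $z\in\mathbb R^A$ be such that each $z_j$ is a Borel function of $\theta_i\cdot\theta_j$. Suppose $z_j=\phi(u_{ij})+\mathrm{const}_j$ for $j\in A_l$. Let $Q$ be an orthogonal projection with $\sum_{j\in A_l}Q_{jj}\ge p/\log p$. Then, for all $\delta>0$,*
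$$\mathbb E_{\theta_i}\exp\Bigl(-\frac{\|Qz\|^2}{2\delta^2}\Bigr)\le\exp\{-p^{1-o(1)}\psi_\delta(\phi)\}.$$
*The $o(1)$ is uniform over all these choices.*

*Proof.* Partition each $A_l$ in advance into boundedly many sets $J$ of size at most $p/100$. For each $J$, split $A\setminus J=A'\cup A''$ into parts of size at most $0.6p$.

Choose mutually orthogonal subspaces $E',E''$ of dimension $\lfloor p/10\rfloor$, with $E'$ orthogonal to $\{\theta_j:j\in A'\}$ and $E''$ orthogonal to $\{\theta_j:j\in A''\}$. They can be chosen independently of $\Theta_J$. By Proposition 1 i), with high probability the projections of $\Theta_J$ onto both have least singular value at least $c$.

We claim that there are orthonormal families $a_j\in E'$ and $a_j'\in E''$ with
$$a_j\cdot\theta_{j'}=a_j'\cdot\theta_{j'}=\Lambda^{-1}1\{j=j'\},\qquad j,j'\in J.$$
Indeed, let the columns of $U$ be the solutions of least norm in $E'$. Then $\|U\|\le C/\Lambda\le1$. Take the columns of $U+U_0(I-U^TU)^{1/2}$, where $U_0$ has orthonormal columns in $E'$ that are orthogonal to every $\theta_j$, $j\in J$. Do the same in $E''$.

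Given $Q$, choose $J\subset A_l$ with $\sum_{j\in J}Q_{jj}\ge cp/\log p$. Then $\sum_{j\in J}Q_{jj}^2\ge p^{1-o(1)}$.

Multiply the coordinates of $\theta_i$ along $a_j$ and $a_j'$ by independent uniform signs $\nu_j$ and $\nu_j'$. This preserves the law of $\theta_i$. The entries of $z$ in $A'$ depend only on $\nu'$, and those in $A''$ depend only on $\nu$. For $j\in J$, the entry $z_j$ is an affine function of $(\nu_j,\nu_j')$ plus $T_j\nu_j\nu_j'$, where
$$4T_j=\Delta\phi(u_{ij};x_j,x_j'),\qquad (x_j,x_j')=\frac{4r_ir_j\sqrt p}{\Lambda}\,(\theta_i\cdot a_j,\ \theta_i\cdot a_j').$$
Thus, for any $\tau\in\mathbb R^A$,
$$e^{\mathrm i\tau\cdot z}=\Phi(\nu)\Phi'(\nu')\prod_{j\in J}e^{\mathrm i\tau_jT_j\nu_j\nu_j'},\qquad|\Phi|=|\Phi'|=1.$$

The kernel $e^{\mathrm it\nu\nu'}$ on $L^2(\{\pm1\})$ has eigenvalues $\cos t$ and $\mathrm i\sin t$. Its norm is $g(t)=\max(|\cos t|,|\sin t|)$. Taking tensor products gives
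$$|\mathbb E_{\nu,\nu'}e^{\mathrm i\tau\cdot z}|\le\prod_{j\in J}g(\tau_jT_j).$$

Now take $\tau=QZ/\delta$ with $Z$ standard normal, so that $\mathbb E_Ze^{\mathrm i\tau\cdot z}=e^{-\|Qz\|^2/2\delta^2}$. Apply Proposition 1 ii) to the lines spanned by the vectors $Qe_j$, with weights $Q_{jj}$. We have $g\le g^{Q_{jj}}$ and $\mathbb Eg(sZ_1)\le\exp\{-c\min(s^2,1)\}$. Therefore
$$\mathbb E_{\nu,\nu'}e^{-\|Qz\|^2/2\delta^2}\le\prod_{j\in J}\exp\bigl(-cQ_{jj}^2\,1\{4|T_j|\ge\delta\}\bigr).$$

The $j$th factor depends only on the projection of $\theta_i$ onto the span of $a_j$, $a_j'$ and $\theta_j^\circ=\theta_j-(a_j+a_j')/\Lambda$. The vector $\theta_j^\circ$ is the projection of $\theta_j$ onto the orthogonal complement of all the $a$'s and $a'$'s, and $\|\theta_j^\circ\|^2=1-2/\Lambda^2$. Since $\|\Theta\|\le C$, the projections onto these three-dimensional spaces sum to at most $CI$. The factors are at most one, so the spherical inequality gives
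$$\mathbb E_{\theta_i}e^{-\|Qz\|^2/2\delta^2}\le\exp\Bigl\{-c\sum_{j\in J}Q_{jj}^2\,\mathbb P(4|T_j|\ge\delta)\Bigr\}.$$

Finally, suppose $(u_{ij},x_j,x_j')=(u,x,y)$ with $|u|\le L+1$ and $x,y\in[0,1]$. The three orthonormal coordinates of $\sqrt p\,\theta_i$ are then $O(\Lambda)$, $O(\Lambda)$ and $-(1+o(1))u/(2\sigma_k\sigma_l)+O(\Lambda)$. The joint density at this point is therefore at least $p^{-o(1)}\pi_{kl}(u)$. Hence $\mathbb P(4|T_j|\ge\delta)\ge p^{-o(1)}\psi_\delta(\phi)$. $\square$

#### 3.2.4 The transformation is almost affine

**Proposition 2.** *With high probability the following holds for every ordinal copy. If $\sum_{j\in A_l}P_{jj}\ge p/\log p$, then for every $k$ there are $\gamma_{kl},\beta_{kl}$ such that $h_{kl}(u)=f_{kl}(u)-\gamma_{kl}-\beta_{kl}u/\sqrt p$ satisfies*
$$\int_{-L}^L\pi_{kl}|h_{kl}|\le p^{-9/8+o(1)},\qquad\sum_{i\in S_k,\,j\in S_l,\,i\ne j}|h_{kl}(u_{ij})|\le p^{7/8+o(1)}. \tag{3}$$

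*Proof.* **A finite family.** Let $\delta\in[p^{-9/8},8]$ be a power of two, and put $\rho=\delta p^{-7/8}$. A *code* consists of numbers $\tilde\kappa_k\in\rho\mathbb Z\cap[0,2]$ and nondecreasing step functions $\phi_{kl}$. These take values in $\rho\mathbb Z\cap[-3,3]$ and jump only in $p^{-5}\mathbb Z\cap[-2L,2L]$. Such a function is determined by where it reaches each level, so there are at most $\exp(C\rho^{-1}\log p)$ codes.

A code defines a matrix $\tilde F$ with entries $\phi_{kl}(u_{ij})$ and diagonal entries $-\tilde\kappa_k$. Call an orthogonal projection $Q$ *admissible for $l$* if
$$QH=Q,\qquad\|Q\tilde F_{AA}Q\|_F\le|A|\rho,\qquad\sum_{j\in A_l}Q_{jj}\ge p/\log p.$$
Whenever one exists, select one as a function of $\tilde F_{AA}$. For $i\in B_k$, let $z^{(i)}\in\mathbb R^A$ be row $i$ of $\tilde F_{SA}$ minus the average of its rows in $A_k$.

Given $\Theta_A$, the $z^{(i)}$ are independent. Apply Lemma 3, Markov's inequality and a union bound. With high probability, for all $\delta$, all codes and all $k,l$, the selected projection satisfies
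$$\frac1{2\delta^2}\sum_{i\in B_k}\|Qz^{(i)}\|^2\ge p^{2-o(1)}\psi_\delta(\phi_{kl})-C\rho^{-1}\log p. \tag{4}$$

**Second differences are small.** Now take any ordinal copy. By Lemma 1 ii), each cell of the grid $p^{-5}\mathbb Z$ contains at most one $u_{ij}$. On each cell in $[-2L,2L]$, replace $f_{kl}$ by its value at that point, or at the left endpoint if there is no such point. The resulting step function $f^\circ_{kl}$ is within $Cp^{-5}$ of $f_{kl}$ in $L^1[-2L,2L]$. Rounding gives a code with $|\tilde F_{ij}-F_{ij}|\le\rho$.

Since $PF_{AA}P=0$, the projection $P$ is admissible for this code. The selected projection $Q$ satisfies
$$\|QG_{AA}Q\|_F=\tfrac12\|QF_{AA}Q\|_F\le|A|\rho.$$
If $z^{(i)}$ were computed from $F$, we would have $Qz^{(i)}=-2Q\mathsf Y_Ay_i$. Moreover,
$$\sum_{i\in B}\|Q\mathsf Y_Ay_i\|^2=\operatorname{tr}(\mathsf Y_A^TQ\mathsf Y_A\,\mathsf Y_B^T\mathsf Y_B)\le\|QG_{AA}Q\|_F\,\|G_{BB}\|_F.$$
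By (2),
$$\sum_{i\in B_k}\|Qz^{(i)}\|^2\le p^{7/4+o(1)}\rho+Cp^2\rho^2\le p^{7/4+o(1)}\rho.$$
Comparison with (4) gives $\psi_\delta(\phi_{kl})\le p^{-9/8+o(1)}/\delta$.

We have $\psi_{2\delta}(f_{kl}^\circ)\le\psi_\delta(\phi_{kl})$ and $|\Delta f^\circ_{kl}|\le8$. Summing over the $O(\log p)$ values of $\delta$ yields
$$\int_{-L-1}^{L+1}\!\int_0^1\!\!\int_0^1\pi_{kl}(u)\,|\Delta f_{kl}(u;x,y)|\,dx\,dy\,du\le p^{-9/8+o(1)}. \tag{5}$$

**Affine approximation.** This is a weighted form of the usual proof of Whitney's inequality. Fix a smooth probability density $\chi$ supported in $(0,1)$, and let $V\phi(u)=\int\phi(u+x)\chi(x)\,dx$.

Averaging $\Delta f_{kl}$ against $\chi(x)\chi(y)$ gives $(1-V)^2f_{kl}$. Averaging it against $\chi'(x)\chi'(y)$ gives $(V^2f_{kl})''$. Both are controlled by (5). Put $g=(3-2V)V^2f_{kl}$. Then
$$f_{kl}-g=(1+2V)(1-V)^2f_{kl},\qquad g''=(3-2V)(V^2f_{kl})''.$$
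Unit shifts change $\pi_{kl}$ by a factor $p^{o(1)}$ in this range. So both functions have $\pi_{kl}$-weighted $L^1[-L,L]$ norm at most $p^{-9/8+o(1)}$.

Since $\pi_{kl}$ decreases away from zero,
$$\pi_{kl}(u)\,|g(u)-g(0)-g'(0)u|\le L\int_{-L}^L\pi_{kl}|g''|\qquad(|u|\le L).$$
This proves the first bound in (3).

That bound and $|f_{kl}|\le2$ show that $h_{kl}$ has total variation $O(L)$ on $[-L,L]$. On each interval of Lemma 1 v), bound $|h_{kl}|$ by its $\pi_{kl}$-weighted average plus its oscillation. The sum in (3) is then at most
$$p^{7/8+o(1)}\Bigl(Cp^{9/8}\int_{-L}^L\pi_{kl}|h_{kl}|+CL\Bigr)\le p^{7/8+o(1)}.\qquad\square$$

On these blocks, write $h_{ij}=h_{kl}(u_{ij})$ and $h_{ii}=0$. When both $(k,l)$ and $(l,k)$ are covered, use the same affine function for both. With $2D_k=\kappa_k+\gamma_{kk}-\beta_{kk}m_{kk}$, we have
$$F_{ij}=\gamma_{kl}-\beta_{kl}m_{kl}+\beta_{kl}\|X_i-X_j\|^2-2D_k1\{i=j\}+h_{ij}. \tag{6}$$

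Delete every index whose row or column of $(h_{ij})$ has absolute sum exceeding $p^{-1/16}$. By (3), at most $p^{15/16+o(1)}$ indices are deleted. On the remaining set $S'$,
$$\|(h_{ij})\|\le p^{-1/16}. \tag{7}$$

#### 3.2.5 Identification of the slopes

So far, the relations might involve only some of the clusters. To exclude this we need one more property of the sample.

Let $M$ be a matrix of bounded operator norm that depends only on $\Theta_A$. By Chebyshev's inequality, with high probability,
$$\|\Theta_{B_k}M\|_F^2=\frac{|B_k|}{d}\,\|M\|_F^2+o(p). \tag{8}$$
We use (8) for countably many sequences $M$, which are specified below by rational parameters. Require it for a number of them that grows sufficiently slowly with $p$. Together with the preceding events, this defines a *good event* of high probability. It does not depend on the copy.

**Proposition 3.** *Take any sequence of outcomes in the good events, with $p\to\infty$, and any ordinal copies. Along a subsequence, every $l$ satisfies the hypothesis of Proposition 2, and*
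$$D_k\to0,\qquad\gamma_{kl}\to0,\qquad\beta_{kl}\to b_kb_l$$
*for some constants $b_1,\dots,b_K>0$.*

*Proof.* Call a sequence of matrices *negligible* if all but $o(p)$ of their singular values are $o(1)$. This property is preserved by sums and by multiplication by matrices of nuclear norm $O(p)$. A negligible matrix of bounded operator norm has Frobenius norm $o(\sqrt p)$.

Pass to a subsequence along which each $p^{-1}\sum_{j\in A_l}P_{jj}$ converges. Call $l$ *active* if the limit is positive. There is an active cluster, since $\operatorname{rank}P\ge cp$. Proposition 2 applies to every active $l$.

**The coefficients are bounded.** Let $l$ be active. By (6) and (7), the $B_k\times A_l$ block of $G$ differs negligibly from $\beta_{kl}(r_ir_j\theta_i\cdot\theta_j)$.

The matrix $\Theta_{B_k}\Theta_{A_l}^T$ has bounded norm, and by (8) its squared Frobenius norm is at least $cp$. It therefore has $cp$ singular values exceeding $c$. Since $G$ has nuclear norm $O(p)$, the slope $\beta_{kl}$ is bounded.

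The function $f_{kl}$ is nondecreasing and vanishes at zero. Together with (3), this gives $\beta_{kl}\ge-o(1)$ and $\gamma_{kl}\to0$. Hence $D_l$ is bounded. Pass to a subsequence along which these coefficients and the $\sigma_k$ converge. Write $\bar D_l=\lim D_l$ and $\bar\beta_{kl}=\lim\beta_{kl}\sigma_k\sigma_l$, and set both equal to zero for inactive $l$.

Let $\Pi$ be the projection of $\mathbb R^A$ onto the active coordinates. Then $G_{SA}\Pi$ differs negligibly from the $S\times A$ matrix
$$G^0_{ij}=\bar D_l1\{i=j\}+\bar\beta_{kl}\,\theta_i\cdot\theta_j.$$
We have $G_{SA}P=0$, and $(I-\Pi)P$ is negligible. Hence $G^0P$ is negligible.

**The relations are relations among the $\theta_j$.** For $v\in\mathbb R^K$, let $M(v)$ be the $d\times A$ matrix whose $j$th column is $v_l\theta_j$ for $j\in A_l$. We claim that
$$M(\bar\beta_{k\cdot})P\ \text{ is negligible for every }k. \tag{9}$$

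Fix a small rational $\tau>0$. Define $G'$ like $G^0$, replacing the coefficients for active $l$ by rational ones within $\tau^2$. Call its slopes $\beta'_{kl}$. Let $Q\preceq\Pi$ be the spectral projection of its active principal block in $A$ for the interval $[-\tau,\tau]$. Then
$$\|(I-Q)P\|_F\le\tau^{-1}\|G'P\|_F+o(\sqrt p)\le C\tau\sqrt p+o(\sqrt p).$$

Also $\|QG^0_{AA}Q\|\le C\tau$, so all but $o(p)$ singular values of $\mathsf Y_A^TQ$ are at most $C\sqrt\tau$. Thus $G_{BA}Q=\mathsf Y_B\mathsf Y_A^TQ$ is the sum of a matrix of rank $o(p)$ and a matrix of Frobenius norm at most $C\sqrt{\tau p}$. Since $G^0$ and $G'$ have bounded norm, it follows that
$$\|G'_{BA}Q\|_F\le C\sqrt{\tau p}+o(\sqrt p).$$

The rows of this matrix in $B_k$ are $\Theta_{B_k}M(\beta'_{k\cdot})Q$. The matrices $M(\beta'_{k\cdot})Q$ form the countable family for which we required (8). We obtain
$$\|M(\bar\beta_{k\cdot})P\|_F\le C\sqrt{\tau p}+o(\sqrt p).$$
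Letting $\tau\to0$ proves (9).

**Conclusion.** For active $k$, compare (9) with the rows of $G^0P$ in $A_k$. This gives $\bar D_k=0$. Since $\kappa_k\ge1/9$, it follows that $\bar\beta_{kk}>0$.

Suppose $M(v)P$ is negligible and $v$ has a zero coordinate. By Lemma 1 i), $v$ must then vanish at every active cluster. If some cluster were inactive, $v=\bar\beta_{k\cdot}$ would contradict this. So all clusters are active.

The same observation shows that the vectors $v$ with $M(v)P$ negligible form a space of dimension at most one. By (9), the matrix $(\bar\beta_{kl})$ has rank one. It is symmetric and nonnegative, with positive diagonal, which gives the stated form. $\square$

#### 3.2.6 Proof of Theorem 1

We first enlarge the good event to cover points outside $S$. Divide the remaining typical points into batches of size $p$, with possibly one smaller batch. The proofs of $|u_{ij}|\le L$ and of Lemma 1 v) apply to the union of $S$ and any one batch. By Markov's inequality, with high probability only $o(N)$ points are atypical or lie in a batch where these properties fail.

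By the law of large numbers, we may also require that, for each integer $M$, the proportion of all pairs with $|u_{ij}|>M$ is at most $C/M^2+o(1)$.

If the theorem failed on the good events for infinitely many $p$, we could extract a subsequence as in Proposition 3. It therefore suffices to prove a)–c) along such a subsequence. Below, $o(1)$ for vectors and matrices refers to the Euclidean and operator norms.

**Shapes of the clusters.** Let $\bar X_k,\bar Y_k$ be the centroids over $S'\cap S_k$, and put $t_k=s_kb_k$. Let $\hat Y$ have rows $(Y_i-\bar Y_k)/t_k$, $i\in S'$. Double centering of (6), together with (7) and Proposition 3, gives
$$\hat Y\hat Y^T=\hat X\hat X^T+o(1).$$
Both matrices have $p$ columns, and $\hat X$ is well conditioned by Lemma 1 vi).

With $\hat X^+$ the pseudoinverse, it follows that $\hat Y=\hat X(\hat X^+\hat Y)+o(1)$ and that $\hat X^+\hat Y$ is within $o(1)$ of an orthogonal matrix. After an orthogonal transformation of the copy,
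$$\hat Y=\hat X+o(1). \tag{10}$$
In particular $\hat Y$ has rank $p$, which proves c).

**Scales and separations.** For $i\in S'\cap S_k$, average (6) over $j\in S'\cap S_l$. This gives
$$\|Y_i-\bar Y_l\|^2=\mathrm{const}_{kl}+s_ks_l\bigl\{\beta_{kl}\|X_i-\bar X_l\|^2+O(p^{-17/16})\bigr\}.$$
Divide by $t_k$ and center within each cluster. As a vector indexed by all of $S'$, the right side becomes $t_l\{\Omega-2\hat X\bar X_l+o(1)\}$.

Subtract the identities for $l$ and $l'$, and put $v=\bar Y_l-\bar Y_{l'}$. The left side becomes $-2\hat Yv$. By (10),
$$2\hat X\,(v-t_l\bar X_l+t_{l'}\bar X_{l'})+(t_l-t_{l'})\,\Omega=o(\|v\|+t_l+t_{l'}).$$
Lemma 1 vi) now gives
$$\|v-t_l\bar X_l+t_{l'}\bar X_{l'}\|+|t_l-t_{l'}|=o(\|v\|+t_l+t_{l'}).$$
The $\bar X_l$ are bounded. Hence $t_{l'}/t_l\to1$ and $v/t_l=\bar X_l-\bar X_{l'}+o(1)$.

Rescale and translate the copy so that $t_1=1$ and $\bar Y_1=\bar X_1$. Then
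$$\bar Y_k=\bar X_k+o(1),\qquad s_ks_l\beta_{kl}\to1,\qquad\max_{i\in S'}\|Y_i-X_i\|\to0. \tag{11}$$

**The remaining points.** The last step in the proof of Proposition 2 applies to the pairs between $S$ and any good batch. Thus all but $o(N)$ points $i\notin S$ are typical and satisfy
$$\sum_{j\in S}|h_{kl}(u_{ij})|\le p^{-1/16}.$$
The affine part of $f_{kl}$ is $o(1)$ on $[-L,L]$. So the truncation is inactive for these pairs, and (6) extends to them.

Take such a point $i$ in cluster $k$. Subtract from its row the average row over $S'\cap S_k$, and center the columns within the clusters of $S'$. The result is
$$\hat Y(Y_i-\bar Y_k)=\hat X(X_i-\bar X_k)+o(1).$$
By (10), (11) and Lemma 1 vi), $Y_i=X_i+o(1)$ uniformly over these points. Restoring the factor $\sqrt p$ proves a).

**Fluctuations.** By (3), the functions $\sqrt p\,\{f_{kl}(u)-\gamma_{kl}\}$ converge to $b_kb_lu$ in $L^1$ on bounded intervals. They are monotone, so the convergence is locally uniform. Since $f_{kl}(0)=0$, the same is true of $\sqrt p\,f_{kl}$. By (11),
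$$\|Y_i-Y_j\|^2-\|X_i-X_j\|^2=f(m_{kl})-m_{kl}+o(p^{-1/2})$$
uniformly over pairs with $|u_{ij}|\le M$.

For large $M$, these include all but $\eta N^2$ pairs, and at least half of the pairs in each block. Part a) then forces $f(m_{kl})-m_{kl}\to0$. This proves b) with $\alpha_{kl}=p\{f(m_{kl})-m_{kl}\}$. $\square$

## 4 Conclusion

For mixtures of spherical normal clusters, the order of the distances fails to determine their values when $N\le p+1$. It determines them asymptotically, up to scale, when $N\ge(1+\varepsilon)p$. The distinction drawn by Terada (2013) is therefore, in this geometric sense, specific to the HDLSS regime.

Theorem 1 is a uniqueness statement about all configurations consistent with the order. It does not give an efficient algorithm for finding one. Nor does Example 1 rule out statistical use of the ranks when the normal model is assumed known.

Three cases remain open: general covariance matrices, the window $p+1<N=(1+o(1))p$, and the weaker data in which only distances from a common point are compared.
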